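\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{EWMA Mode-Suppression: When One Sample Stabilizes a P2P Network and Many Samples Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode-suppression stabilizes a P2P network at every peer arrival rate by blocking the most frequent chunks, but it needs exact global chunk counts. Reddyvari, Parag and Shakkottai proposed a local version, MS-EWMA, in which each peer estimates the chunk frequencies by a moving average over its own contacts, and they left its stability open. We settle this question in their random-contact model, and show that making the estimate more accurate can reverse the answer. Suppose that the file has $m$ chunks, the seed has rate $U$, and each contact samples $d$ peers, one of which is the download source. For $d=1$, the original algorithm, we prove stability at every arrival rate, except when $m=2$ and the averaging weight is at least $1/2$, where this is false. In contrast, for every $m\ge3$ the supremum of the stable arrival rates tends to $U$ as $d\to\infty$, which is its value with no suppression at all. For $m=3$ we find the threshold exactly: it is infinite for $d\le2$ and equals $2d(d+1)U/((2d-1)(d-2))$ for $d\ge3$. Finally, for $d\ge 3$, suppressing all chunks within a suitable margin of the estimated mode restores stability for every $m$ and every arrival rate.
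\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) network such as BitTorrent~\cite{cohen} splits a file into chunks and lets its users copy chunks from each other. Every user brings upload capacity, so one hopes that a seed of fixed capacity can support any demand. Hajek and Zhu~\cite{hajek} showed that this hope fails when contacts are random, peers leave on completion, and a useful chunk is transferred whenever possible. If the arrival rate $\lambda$ exceeds the seed rate $U$, the system is unstable under any such policy, including rarest-first. The cause is the \emph{one club}, a growing set of peers that all lack the same single chunk.

Reddyvari, Parag and Shakkottai~\cite{rps} found a simple remedy. Their \emph{mode-suppression} (MS) policy forbids the transfer of the most frequent chunks, and it is stable for all $\lambda$. A peer in a large swarm cannot know the exact chunk counts, so they also proposed MS-EWMA. There, a peer samples one other peer at a time and suppresses the mode of an exponentially weighted moving average of what it has seen. This policy was among the best in their simulations. Its stability is listed as unknown in~\cite[Table~I]{rps}, even for two chunks.

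It is natural to regard MS-EWMA as a noisy approximation of MS, and to expect that less noise can only help. Extra observations are also cheap: a BitTorrent client knows the chunks of many more peers than it downloads from. We therefore let a peer observe $d$ peers for each download opportunity, and ask how the stability region depends on $d$.

\subsection{Related Work on Stable Algorithms}

One line of work changes the way that peers enter or leave. Massouli\'e and Vojnovi\'c~\cite{mv} study a large-system limit in which each arrival is given a chunk. Zhu and Hajek~\cite{zhu} prove stability for all $\lambda$ if peers stay long enough to upload one more chunk. We take from~\cite{hajek,zhu} the decomposition of a swarm into a one club and the remaining peers, and the idea of viewing the holders of the rare chunk as a branching process.

A second line withholds some useful transfers. Norros, Reittu and Eirola~\cite{nre} study several such rules for two chunks, and leave open the stability of one that acts on a remembered observation. O\u{g}uz, Anantharam and Norros~\cite{oan} prove stability, for any number of chunks, of rules that use three fresh samples. Bilgen and Wagner~\cite{bw} prove that group suppression is stable for two chunks, and evaluate by simulation a version based on a peer's last three contacts. The closest results to ours are the stability theorems for MS~\cite{rps} and for its combination with rarest-first by Khan, Moharrami and Subramanian~\cite{kms}. Both assume exact chunk counts shared by all peers.

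\subsection{Main Results}

Let $m$ be the number of chunks and $\alpha\in(0,1)$ the weight of the newest observation. We have three results, which are collected in Table~\ref{tbl}.

First, \emph{MS-EWMA as proposed in~\cite{rps} is stable at all arrival rates if and only if $m\ge3$ or $\alpha<1/2$} (Theorems~\ref{thm:stable} and~\ref{thm:unstable}).

Second, \emph{sufficiently many samples destroy this property for every $m\ge3$ and every $\alpha$}. Put $d_0=12(1+\ln m)^2$. If $d>d_0$, the system is stable for $\lambda<U$ and transient for $\lambda>Ud/(d-d_0)$. Thus the whole gain in throughput over rarest-first disappears as $d\to\infty$. For $m=3$ the system is stable at all arrival rates if $d\le2$. If $m=3$ and $d\ge3$, it is stable below and transient above
\begin{equation}\label{eq:lc}
\lambda_c(d)=\frac{2d(d+1)}{(2d-1)(d-2)}\,U .
\end{equation}
For example, a third sample lowers the threshold from infinity to $4.8\,U$.

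Third, \emph{the loss is avoided by treating near-ties as ties}. If all chunks within $\gamma$ of the largest estimate are suppressed, where
\begin{equation}\label{eq:margin}
\alpha/d<\gamma<\min\{\alpha,\,1-2\alpha/d\},
\end{equation}
then the system is stable for all $m\ge2$ and all $\lambda$ (Theorem~\ref{thm:margin}). Such a margin exists for every $\alpha$ when $d\ge3$.

\begin{table}[h]
\centering
\caption{Stability of EWMA Mode-Suppression}\label{tbl}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Policy} & $m=2$ & $m=3$ & $m\ge4$\\ \hline\hline
$d=1$ & all $\lambda$ iff $\alpha<1/2$ & all $\lambda$ & all $\lambda$\\ \hline
$d=2$ & all $\lambda$ & all $\lambda$ & at least $\lambda<U$\\ \hline
$3\le d\le d_0$ & all $\lambda$ & threshold $\lambda_c(d)$ & at least $\lambda<U$\\ \hline
$d>d_0$ & all $\lambda$ & threshold $\lambda_c(d)$ & stable below $U$, transient above $Ud/(d-d_0)$\\ \hline
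With margin \eqref{eq:margin} & all $\lambda$ & all $\lambda$ & all $\lambda$\\ \hline
\end{tabular}
\end{table}

The mechanism is as follows. A newcomer that sees only the one club finds all of the club's chunks tied for the mode, and downloads none of them. It moves toward the club only when it sees a peer outside the club, which breaks some ties. The same sightings spread the rare chunk, but only if the peer seen is the download source. For $d=1$ every sighting is also a chance to copy, and this keeps the rare chunk alive. For large $d$, peers are released $d$ times faster than they copy. This contest takes place among about $\sqrt N$ of the $N$ peers, so it is invisible in the usual fluid limit. Sections~\ref{sec:model} and~\ref{sec:policy} define the system, Section~\ref{sec:scaling} analyzes the $\sqrt N$ scale, and Sections~\ref{sec:stable}--\ref{sec:margin} prove the theorems.

\section{System Model}\label{sec:model}

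We use the model of~\cite{rps}. The file consists of the chunks $[m]=\{1,\dots,m\}$, where $m\ge2$. Peers arrive without chunks as a Poisson process of rate $\lambda>0$, and leave as soon as they have all chunks. The \emph{profile} of a peer is the set $S\subsetneq[m]$ of chunks that it holds.

\subsection{Contact Processes}
A permanent seed contacts a uniformly chosen peer at rate $U>0$. Each peer makes contacts at rate $\mu>0$, and all clocks are independent and Poisson. At a contact, a peer draws $d\ge 1$ \emph{samples}, independently and uniformly from the peers present. As in the transition rates of~\cite{rps}, it may draw itself. It observes their profiles $B_1,\dots,B_d$, and may download one chunk from the first sample, called the \emph{source}. Our conditions involve only $\lambda/U$, so we rescale time to make $\mu=1$.

\subsection{State Space}
The state $X(t)$ lists, for each peer, its profile and its past observations. This is a Markov chain on the countable set of states reachable from the empty state. We write $N=|x|$ for the number of peers in state $x$, and $x_S$ for the number with profile $S$. The system is \emph{stable} if the chain is positive recurrent.

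Let $\Delta(t)$ be the number of downloads in $[0,t]$, including those from the seed, and let $R(x)$ be the download rate in state $x$. The letters $c$ and $\kappa$ denote positive constants that depend only on the parameters and may change from line to line. Asymptotic statements refer to $N\to\infty$, uniformly over the initial states under discussion, and ``w.h.p.'' means with probability tending to one.

\section{EWMA Mode-Suppression Policy}\label{sec:policy}

Each peer keeps an estimate $v\in[0,1)^m$, which is zero on arrival. At each of its contacts it first updates
\[
v\leftarrow(1-\alpha)v+\frac\alpha d\sum_{k=1}^d1_{B_k}.
\]
Its suppressed set is $D(v)=\{j:v_j\ge\max_kv_k-\gamma\}$, except that $D(v)=\emptyset$ if this set is all of $[m]$. A peer with profile $S$ then downloads a uniformly chosen chunk of $B_1\setminus(S\cup D(v))$, if there is one. When contacted by the seed, it receives a uniformly chosen chunk of $[m]\setminus(S\cup D(v))$, if there is one.

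Throughout, either $\gamma=0$ or $\gamma$ satisfies~\eqref{eq:margin}. The case $d=1$, $\gamma=0$ is Algorithm~3 of~\cite{rps}. We call the policy \emph{myopic} if $d=1$ and $\alpha\ge1/2$. Under a myopic policy, the update ranks every chunk of the source strictly above every other chunk, since $\alpha>(1-\alpha)v_j$ for all $j$.

\subsection{Properties of the Suppressed Set}
Fix $\theta>0$ so small that $\theta<\alpha/d$ and $1-2\theta>\gamma$, that $\theta<\gamma-\alpha/d$ if $\gamma>0$, and that
\begin{equation}\label{eq:theta}
(1-\alpha)(1-2\theta)+\alpha(1-2/d)>\gamma\quad\text{unless the policy is myopic.}
\end{equation}
Fix an integer $L\ge m$ with $(1-\alpha)^L\le\theta$. A \emph{$T$-contact} is a contact in which all samples have profile $T$. A peer is \emph{tuned to $T$} if its last $L$ contacts were $T$-contacts. In that case $\|v-1_T\|_\infty\le\theta$.

\begin{lemma}\label{lem:tuned}
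A peer tuned to a profile $T\ne\emptyset$ has $v_j<\max_{k\in T}v_k-\gamma$ for all $j\notin T$, and hence $D(v)\subseteq T$. This remains true after a contact in which one sample has profile $B$ and the others have profile $T$, provided that the policy is not myopic or $B\cap T\neq\emptyset$.
\end{lemma}
\begin{IEEEproof}
For $k\in T$ and $j\notin T$ we have $v_k-v_j\ge1-2\theta>\gamma$. After the contact, the difference is at least the left side of~\eqref{eq:theta}. In the myopic case $\gamma=0$, and for $k\in B\cap T$ the difference is at least $(1-\alpha)(1-2\theta)>0$.
\end{IEEEproof}

\begin{lemma}\label{lem:empty}
For each $n$, the probability that the system is empty at time $1$ is bounded away from zero over all initial states with $|x|\le n$. In particular, the chain is irreducible.
\end{lemma}
\begin{IEEEproof}
Remove the peers one at a time. If a peer has no chunk, the seed can give it one, because $D(v)\ne[m]$. The peer then makes $L$ contacts in which it samples only itself. By Lemma~\ref{lem:tuned}, the seed can now complete its file. This takes a bounded number of transitions, each with rate bounded below, while the total transition rate is bounded above.
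\end{IEEEproof}

\subsection{Transitions Near a One Club}
Fix a chunk $r$ and let $C=[m]\setminus\{r\}$. The \emph{club} is the set of peers with profile $C$. All other peers are \emph{young}, and their number is $Z$. The \emph{type} of a young peer with profile $S$ is the nonempty set $G=C\setminus S$. The peer is \emph{blank} if $G=C$ and \emph{partial} otherwise, and $Y$ is the number of partial peers. A \emph{carrier} is a peer that holds $r$, and $I$ is the number of carriers. Under a myopic policy, a peer with profile $\{r\}$ can never upload, and we do not count it as a carrier.

A $C$-contact is called \emph{plain}, and a contact with exactly one young sample is an \emph{encounter}. A young peer is \emph{regular} if it is tuned to $C$, and \emph{irregular} otherwise. For a young peer put
\[
K=\arg\max_{j\in C}v_j,\qquad \Gamma=K\setminus S .
\]
The peer is \emph{settled} if its type equals $\Gamma$. Finally, for types $G,G'$ define
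\[
G\circ G'=\begin{cases}G\setminus G',&G'\ne C,\\ G,&G'=C.\end{cases}
\]

\begin{lemma}\label{lem:enc}
Let $\gamma=0$.
\begin{enumerate}
\item[(a)] An unsettled young peer downloads at every plain contact. A regular peer is settled and has $D(v)=K$. It downloads nothing at a plain contact, and the seed gives it $r$ if it lacks $r$, and nothing otherwise.
\item[(b)] Suppose that a regular peer of type $G$ has an encounter with a peer of type $G'$, followed by $L$ plain contacts and no seed contact. Then $\Gamma=G\circ G'$ from the encounter on. At the end the peer is regular of type $G\circ G'$, or is no longer young if this set is empty. If it lacked $r$, it obtains $r$ exactly when the young sample is the source and is a carrier.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) A plain contact leaves $K$ unchanged, and no chunk of $C\setminus K$ is suppressed. This proves the first claim. An unsettled regular peer would therefore have made $L\ge m$ downloads, which is impossible. The rest follows from Lemma~\ref{lem:tuned}.

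(b) Let $K'$ be the value of $K$ after the encounter. If $G'=C$, then $K'=K$. Otherwise, since the old values $v_j$, $j\in C$, differ by at most $\theta<\alpha/d$, the set $K'$ consists of the maximizers of the old $v$ on $C\setminus G'$. As $G\subseteq K$, we get $K'\cap G=G\circ G'$ in both cases.

By Lemma~\ref{lem:tuned}, the suppressed set at the encounter is $K'$, unless the policy is myopic and $G'=C$, in which case nothing is transferred. In all cases the suppressed set is $K'$ at the following plain contacts, so the peer acquires exactly the chunks $G\setminus K'$ of $C$. The chunks of $C$ that the young sample holds and the peer lacks form the set $G\setminus G'\subseteq K'$. Hence, if that sample is the source, $r$ is the only chunk that can be chosen.
\end{IEEEproof}

\section{Scaling of the Young Population}\label{sec:scaling}

In this section $m\ge3$ and $\gamma=0$. Let $n_G$ be the number of young peers of type $G$. We measure these numbers in units of $\sigma=\sqrt{\lambda N/d}$, and time in units of $\sigma/\lambda$. In one such unit, about $\sigma$ peers arrive, and a peer has on average one encounter with a given set of $\sigma$ young peers. Lemma~\ref{lem:enc} suggests the equations
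\begin{align}
\dot z_H&=\ind{H=C}+\sum_{G,G'}z_Gz_{G'}\big(\ind{G\circ G'=H}-\ind{G=H}\big),\label{eq:z}\\
\dot u_H&=\sum_{G,G'}u_Gz_{G'}\big(\ind{G\circ G'=H}-\ind{G=H}\big)
+\frac1d\sum_{G,G'}u_Gz_{G'}\ind{G'\circ G=H}+\frac Udz_H,\label{eq:u}
\end{align}
where $G,G',H$ range over types. Here $z_H$ approximates $n_H/\sigma$, and $u_H$ is the unscaled mean number of carriers of type $H$. We always take $u(0)=0$. For $d=1$ we discard the blank carriers, that is, we replace the equation for $u_C$ by $u_C\equiv0$. Both systems preserve nonnegativity, and $|\cdot|$ denotes the sum of the coordinates.

\subsection{The Limiting Equations}
Put
\[
e=z_C,\qquad y=\sum_{G\ne C}z_G,\qquad f_j=\sum_{j\in G\ne C}z_G,\qquad \Pi=\sum_{G\subseteq G'\ne C}z_Gz_{G'} .
\]
Summing~\eqref{eq:z} gives
\begin{equation}\label{eq:moments}
\dot e=1-ey,\qquad \dot y=ey-\Pi\ge ey-y^2,\qquad \dot f_j=ey-f_j(e+f_j).
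\end{equation}
We say that a compact set $\Omega\subset\{y>0\}$ is \emph{attracting} if the distance from $z(t)$ to $\Omega$ tends to zero, uniformly over $z(0)$ in any compact subset of $\{y>0\}$.

\begin{lemma}\label{lem:attract}
Let $\ell=1+\ln m$. The set $\{z\ge0:|z|\le\ell/0.29,\ f_j\ge0.29\text{ for all }j\in C\}$ is attracting. For $m=3$, so is the single point with all three coordinates equal to $z^*=1/\sqrt2$.
\end{lemma}
\begin{IEEEproof}
All bounds below are uniform on compact subsets of $\{y>0\}$. From $\dot y\ge-y^2$ we get $y(t)\ge1/(t+1/y(0))$, so $\int_0^ty\to\infty$. The product $q=ey$ satisfies $\dot q\ge y(1-2q)$, so $\liminf q\ge1/2$. Using this in~\eqref{eq:moments} gives successively
\[
\liminf y\ge1/\sqrt2,\qquad\limsup e\le\sqrt2,\qquad\liminf f_j\ge1-1/\sqrt2>0.292 .
\]
Now $z(t)$ is the mean occupancy of independent particles that arrive at rate $1$ with type $C$, jump from $G$ to $G\circ G'$ at rate $z_{G'}(t)$, and die on reaching $\emptyset$. A particle loses the element $j$ at rate $f_j$. Eventually, then, its probability of surviving a further time $s$ is at most $\min\{1,m\exp(-0.292s)\}$. Integrating over $s$ gives $\limsup|z|\le\ell/0.292$.

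For $m=3$, let $a,b$ be the coordinates of the two partial types, so that $\dot a=eb-a^2$ and $\dot b=ea-b^2$. By the bounds above, the solution enters a fixed compact subset of the open orthant. There the function $F=\sum_G(z_G-z^*\ln z_G)$ satisfies
\begin{align*}
\dot F&=1-a^2-b^2-z^*\Big(\frac1e+e\Big(\frac ab+\frac ba\Big)-2(a+b)\Big)\\
&\le-(a-z^*)^2-(b-z^*)^2-\frac{2z^*}e(e-z^*)^2 .
\end{align*}
Thus $F$ is a strict Lyapunov function with compact sublevel sets in the open orthant, and the claim follows.
\end{IEEEproof}

Define
\[
\lambda_*=\begin{cases}\infty,&d=1,\text{ or }m=3\text{ and }d=2,\\ \lambda_c(d),&m=3\text{ and }d\ge3,\\ U,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:growth}
If $\lambda'<\lambda_*$, then $U+|u(t)|>\lambda'$ for all large $t$, uniformly over $z(0)$ in any compact subset of $\{y>0\}$.
\end{lemma}
\begin{IEEEproof}
Let $d=1$. For a partial type $G$, let $p_G=\sum_{G\subseteq G'\ne C}z_{G'}$ and $p'_G=\sum_{G'\subseteq G}z_{G'}$. Summing~\eqref{eq:u} gives
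\[
\frac{d}{dt}|u|=Uy+\sum_{G\neq C}u_G\,(e+y-p_G-p'_G).
\]
Since inclusion is transitive, $p_Gp'_G\le\Pi$. Together with $(y-p_G)(y-p'_G)\ge0$, this gives
\[
e+y-p_G-p'_G\ge e-\Pi/y=\dot y/y .
\]
Hence the derivative of $|u|/y$ is at least $U$, and $|u(t)|\ge Ut\,y(t)\to\infty$.

Let $m=3$ and $d\ge2$. Write $u_0=u_C$ and $u_1=|u|-u_0$. If all coordinates of $z$ equal $z^*$, then~\eqref{eq:u} gives
\[
\dot u_0/z^*=-2u_0+(U+u_0)/d,\qquad
\dot u_1/z^*=2u_0-u_1+2(U+u_0+u_1)/d .
\]
So $u_0\to U/(2d-1)$. If $d=2$, then $u_1\to\infty$, and if $d\ge3$, then $u_1\to6dU/((2d-1)(d-2))$. In both cases $U+|u|\to\lambda_*$. Choose a time $t_1$ at which it exceeds $\lambda'$. For a general $z(\cdot)$, the vector $u(t)$ dominates the solution restarted from zero at time $t-t_1$. By Lemma~\ref{lem:attract}, the latter converges as $t\to\infty$ to the constant-coefficient solution at time $t_1$.

In the remaining case there is nothing to prove.
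\end{IEEEproof}

\subsection{Convergence of the Swarm}
Fix $A,t_0,\epsilon>0$, on which the implied constants in the next two lemmas may depend. Start from a state with $N$ peers and $Z\le A\sigma$. Let $z$ solve~\eqref{eq:z} with $z_G(0)=n_G(0)/\sigma$, let $s_0=t_0\sigma/\lambda$, and let $\zeta$ be the time of the $\lceil N^{4/5}\rceil$-th departure. The first lemma follows Kurtz's method~\cite{kurtz}.

\begin{lemma}\label{lem:fluid}
For large $N$, the following hold with probability at least $1-N^{-2}$.
\begin{enumerate}
\item[(a)] Throughout $[\ln^2N,s_0\wedge\zeta]$, at most $N^{1/4}$ peers are irregular, and at most $N^{3/4}$ club members are not tuned to $C$.
\item[(b)] If at most $N^{1/4}$ peers are irregular initially, then for all $s\le s_0\wedge\zeta$ at most $2N^{1/4}$ are irregular, and $\sum_G|n_G(s)/\sigma-z_G(\lambda s/\sigma)|\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
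Each estimate below fails with probability $O(N^{-3})$, by the exponential tail bounds for counting processes with bounded intensity. There are $O(\sqrt N)$ arrivals. So up to $s_0\wedge\zeta$ the population is $(1+o(1))N$ and $Z=O(\sqrt N)$. Contacts that are not plain occur at total rate $O(\sqrt N)$, and those made by young peers occur at rate $O(1)$.

Every peer present throughout an interval of length $\ln^2N$ makes at least $L$ contacts in it. Every such interval contains at most $N^{3/4}$ arrivals and non-plain contacts, of which at most $N^{1/4}$ are arrivals or contacts made by young peers. This proves (a) and the first part of (b).

Let $M_{G,G'}(s)$ count the encounters of peers of type $G$ with peers of type $G'$, and let $M_0(s)$ count arrivals. Types do not change while peers are regular. Call a period of irregularity clean if it starts with an arrival or an encounter, and contains no further non-plain contact and no seed contact. A clean period turns a newcomer into a regular blank peer, or has the effect given in Lemma~\ref{lem:enc}(b). The events that spoil a period are contacts of young peers with two or more young samples, and non-plain or seed contacts of irregular peers. They occur at total rate $O(N^{-1/4})$, so their number is $O(N^{1/4})$. Allowing also for the peers that are irregular at time $0$ or at time $s$, we get
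\[
n_H(s)-n_H(0)=\ind{H=C}M_0(s)+\sum_{G,G'}\big(\ind{G\circ G'=H}-\ind{G=H}\big)M_{G,G'}(s)+O(N^{1/4}).
\]
The intensity of $M_{G,G'}$ is $(1+o(1))\,d\,n_Gn_{G'}/N=(1+o(1))\lambda n_Gn_{G'}/\sigma^2$. Each counting process stays within $N^{1/3}$ of its compensator. Dividing by $\sigma$ and applying Gronwall's inequality proves (b).
\end{IEEEproof}

\begin{lemma}\label{lem:depart}
If at most $N^{1/4}$ peers are irregular initially and $N$ is large, then the expected number of departures in $[0,s_0]$ is at least
\[
\frac\sigma\lambda\Big(\int_0^{t_0}(U+|u(t)|)\,dt-\epsilon\Big).
\]
\end{lemma}
\begin{IEEEproof}
It suffices to consider a sequence of states with $N\to\infty$ along which $z(0)$ and $\Prob(\zeta\le s_0)$ converge. If the latter limit is positive, the expectation is at least of order $N^{4/5}$ and we are done. So assume that it is zero.

Initially no peer is marked. Mark a regular peer when the seed contacts it, unless $d=1$ and it is blank. Also mark a regular peer when it has an encounter whose source is marked. Remove the mark when the peer stops being young. The seed and each marked peer create marks at rate $O(N^{-1/2})$. So the total number of marks is tight, and so is the number of encounters made by marked peers. Each encounter makes a peer irregular for a time that is tight. Hence, w.h.p., all these periods are clean, and no marked peer is sampled by a young peer during one of them.

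On this event, Lemma~\ref{lem:enc} shows that the regular marked peers are carriers, and describes their evolution. On the time scale $\sigma/\lambda$, the irregular periods have vanishing length. By Lemma~\ref{lem:fluid}(b), the transition rates converge uniformly to the following. A marked peer of type $G$ changes to type $G\circ G'$ at rate $z_{G'}$, and creates a marked peer of type $G'\circ G$ at rate $z_{G'}/d$. The seed creates marked peers of type $G$ at rate $Uz_G/d$, with $G=C$ omitted if $d=1$. The marked peers therefore converge in distribution to a branching process with immigration, whose mean is the solution of~\eqref{eq:u}.

By Lemmas~\ref{lem:tuned} and~\ref{lem:fluid}(a), w.h.p.\ club members depart at rate at least $(1-o(1))(U+I)$ throughout $[\ln^2N,s_0]$. Fatou's lemma completes the proof.
\end{IEEEproof}

\section{Stability Region of EWMA Mode-Suppression}\label{sec:stable}

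We argue by contradiction. \emph{In Lemmas~\ref{lem:cover}--\ref{lem:seed} and Propositions~\ref{prop:club} and~\ref{prop:tight}, we assume that the chain is not positive recurrent.} We show that it must then spend almost all of its time in the states of Section~\ref{sec:scaling}. The margin $\gamma>0$ is allowed up to and including Proposition~\ref{prop:club}.

\subsection{Time Averages}
Start from the empty state, and for $f\ge0$ put
\[
\avg f=\limsup_{t\to\infty}\frac1t\,\E\int_0^tf(X(s))\,ds .
\]
A set $\cA$ of states is \emph{null} if $\avg{1_\cA}=0$. The empty state is null, so $\{|x|\le n\}$ is null by Lemma~\ref{lem:empty}. Each peer downloads at most $m$ times, so $\avg R\le m\lambda$. Likewise, the time average of the departure rate is at most $\lambda$.

\begin{lemma}\label{lem:cover}
Let $1\le t(x)=o(|x|)$ for $x\in\cA$.
\begin{enumerate}
\item[(a)] Let $f,g\ge0$, with $f$ bounded and zero off $\cA$. If $\E_x\int_0^{t(x)}f(X(s))\,ds\le\E_x\int_0^{t(x)}g(X(s))\,ds$ for all $x\in\cA$ with $|x|$ large, then $\avg f\le\avg g$.
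\item[(b)] Let $\cA'$ be null and $n(x)/t(x)\to\infty$. Suppose that from $x\in\cA$, w.h.p., either $\Delta(t)\ge n$ or $X(s)\in\cA'$ for all $s\in[t/2,t]$. Then $\cA$ is null.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Discard the states of $\cA$ with small $|x|$. Whenever the chain is at a state $x\in\cA$ and no window is open, open a window of length $t(x)$. For a horizon $h$, keep the windows that open before $h$ with $|x|\le2\lambda h$. They are disjoint and end by time $h+o(h)$. They cover all visits to $\cA$ before $h$ unless there are more than $2\lambda h$ arrivals, which has probability tending to zero. Sum the hypothesis over these windows using the strong Markov property, and divide by $h$.

(b) Apply (a) with $f=\frac14 1_\cA$ and $g=1_{\cA'}+\epsilon R$, and let $\epsilon\to0$.
\end{IEEEproof}

We will use the following construction. Suppose that, up to some stopping time, a sample falls in a prescribed set of peers with conditional probability at least $p$. We can then attach to the sample an independent coin of bias $p$ whose success guarantees this outcome up to that time. Coins of different samples are independent of each other and of the clocks.

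\begin{lemma}\label{lem:force}
Let $P,P'$ be sets of peers in state $x$, and let $T$ be a profile. Consider the following pattern of contacts: $L$ $T$-contacts, then a contact whose source is a member of $P'$ with unchanged profile and whose other samples have profile $T$, and then a $T$-contact. If no peer of $P$ can complete this pattern without downloading, then
\[
\E_x\Delta(1)\ge c\,\frac{|P||P'|}N\Big(\frac{x_T}N\Big)^{d(L+2)} .
\]
\end{lemma}
\begin{IEEEproof}
Condition on having no arrival in $[0,1]$, and let $k=\min\{|P'|,x_T\}/2$, which we may assume is at least $1/2$. While fewer than $k$ downloads have occurred, we can use coins of bias $x_T/2N$ and $|P'|/2N$ for the two kinds of sample. Let $M$ count the peers of $P$ whose clocks ring at least $L+2$ times in $[0,1]$ and whose coins for the pattern all succeed. Then $\Delta(1)\ge M\wedge k$. The variable $M$ is binomial, and its mean is at most $k$ and at least the asserted bound. By the Cauchy--Schwarz inequality,
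$\E(M\wedge k)\ge(\E M)^2/\E(M+M^2/k)\ge\E M/4$.
\end{IEEEproof}

The function $x\mapsto\E_x\Delta(1)$ has time average at most $m\lambda$. So any set on which it tends to infinity with $N$ is null. Call a family of profiles \emph{excluded} if, for some $\delta>0$, the states with $x_S\ge N^{1-\delta}$ for all $S$ in the family form a null set. Enlarging a family preserves this property.

Let $S,B$ be distinct nonempty profiles, labeled so that $B\not\subseteq S$. Take $T=S$, and let $P$ and $P'$ be the peers with profiles $S$ and $B$. Lemmas~\ref{lem:tuned} and~\ref{lem:force} show that
\begin{equation}\label{eq:pair}
\{S,B\}\text{ is excluded if }S\cap B\ne\emptyset\text{ or the policy is not myopic.}
\end{equation}
Next, if $x_C\ge N/2$, then
\begin{equation}\label{eq:IY}
\E_x\Delta(1)\ge cI,\qquad\text{and, if }\gamma=0,\qquad\E_x\Delta(1)\ge cY^2/N .
\end{equation}
For both bounds take $T=C$. For the first, let $P$ be the club and $P'$ the carriers, and use Lemma~\ref{lem:tuned}. For the second, let $P=P'$ be the peers of the most common partial type $G$. After an encounter with its own type, a regular peer has $\Gamma=G\circ G=\emptyset$, so it must download by Lemma~\ref{lem:enc}.

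\subsection{Reduction to a One Club}
The next lemma says that a peer singled out by the seed waits for its next download about as long as the other peers of its former profile. It makes no assumption about their estimates.

\begin{lemma}\label{lem:exchange}
Fix a state $x$, a profile $S$ with $|S|\le m-2$, and $j\notin S$. For a peer $p$ with profile $S$, let $\Prob^p$ be the law of the system started from $x$ with chunk $j$ given to $p$. Then, for every $n$,
\[
\sum_p\Prob^p(p\text{ makes one of the first }n\text{ downloads})\le n .
\]
\end{lemma}
\begin{IEEEproof}
Define an auxiliary process that starts from $x$ and obeys the usual rules, with one change. Sampled profiles are drawn from the list of current profiles in which one copy of $S$ is replaced by $S\cup\{j\}$. Run it until every peer that started with profile $S$ has downloaded. This process does not depend on $p$.

Couple it with $\Prob^p$ using the same clocks, sampled profiles and seed targets, and the same chunk choices for all peers other than $p$. The estimate of $p$ is the same in both processes, and any chunk that $p$ may download under $\Prob^p$ is also available to it in the auxiliary process. So the two processes agree, apart from the profile of $p$, until $p$ first downloads in the auxiliary process. If $p$ makes one of the first $n$ downloads under $\Prob^p$, it therefore does so in the auxiliary process. At most $n$ peers can do that.
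\end{IEEEproof}

\begin{lemma}\label{lem:seed}
Let $S\subseteq T$ be profiles with $|S|\le m-2$. If $\{S,T,S\cup\{j\}\}$ is excluded for every $j\notin T$, then $\{S,T\}$ is excluded.
\end{lemma}
\begin{IEEEproof}
Let $\delta$ be small, and start from a state with $x_S,x_T\ge N^{1-\delta}$. Put $a=(dL+2)\delta$, $n=\lceil N^{1-2a}\rceil$ and $t=N^{1-3a}$. Let $\tau$ be the first time at which there have been $n$ downloads or $n$ arrivals. W.h.p.\ there are fewer than $n$ arrivals by time $t$. Before $\tau$, the population lies in $[N/2,2N]$ and $x_S,x_T\ge N^{1-\delta}/2$.

Fix $s\in[1,t]$, and consider the peers with profile $S$ at time $s-1$. Using coins of bias $N^{-\delta}/4$, we see that w.h.p.\ either $\tau\le s$, or at least $cN^{1-(dL+1)\delta}-n\ge N^{1-a}$ of them still have profile $S$ at time $s$ and are tuned to $T$. By Fubini's theorem and Markov's inequality, w.h.p.\ this count falls below $N^{1-a}$ for a total time of only $o(t)$ before $t\wedge\tau$.

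Call a seed contact a \emph{gift} if it changes a profile $S$ to $S\cup\{j\}$ with $j\notin T$. A seed contact with one of the tuned peers is a gift with probability at least $1/m$. This follows from Lemma~\ref{lem:tuned} if $T\ne\emptyset$, and from $D(v)\ne[m]$ if $T=\emptyset$. So w.h.p.\ either $\tau\le t$ or there are at least $ctN^{-a}$ gifts by time $t/2$.

Before $\tau$, a given peer receives a given chunk from the seed at rate at most $2U/N$. By Lemma~\ref{lem:exchange}, the expected number of gifts before $t$ whose recipient downloads again before $\tau$ is at most $2Umnt/N=o(tN^{-a})$. Thus, w.h.p., either $\Delta(t)\ge n$, or for some $j\notin T$ each of the profiles $S$, $T$ and $S\cup\{j\}$ has at least $(2N)^{1-5a}$ peers throughout $[t/2,t]$. For small $\delta$ these states form a null set, and Lemma~\ref{lem:cover}(b) applies.
\end{IEEEproof}

\begin{proposition}\label{prop:club}
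Suppose that $m\ge3$ or that the policy is not myopic. There is $\delta\in(0,1/5]$ such that the complement of
\[
\cO=\{x:Z\le N^{1-\delta}\text{ for some choice of }r\}
\]
is null.
\end{proposition}
\begin{IEEEproof}
It suffices to show that $\{S\}$ is excluded whenever $|S|\le m-2$, and that every pair of distinct profiles of size $m-1$ is excluded. The second statement follows from~\eqref{eq:pair}, since two such profiles intersect when $m\ge3$.

Let $m\ge3$. For $1\le|S|\le m-2$, \eqref{eq:pair} and Lemma~\ref{lem:seed} with $T=S$ show that $\{S\}$ is excluded. This covers all one-chunk profiles, so Lemma~\ref{lem:seed} with $S=T=\emptyset$ shows that $\{\emptyset\}$ is excluded.

Let $m=2$. By~\eqref{eq:pair} and Lemma~\ref{lem:seed} with $S=\emptyset$ and $T=\{j\}$, the family $\{\emptyset,\{j\}\}$ is excluded for $j=1,2$. Now apply Lemma~\ref{lem:seed} with $S=T=\emptyset$.
\end{IEEEproof}

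\subsection{Size of the Young Population}
\begin{proposition}\label{prop:tight}
In the setting of Proposition~\ref{prop:club}, let $\gamma=0$. Then $\avg{\ind{x\in\cO,\,Z>A\sqrt N}}\le\kappa/A$ for all $A>0$. If $m=2$, then $\cO$ is null.
\end{proposition}
\begin{IEEEproof}
Start from $x\in\cO$ with $N$ peers. Put $t=N^{1-\delta/2}$, $n=N^{1-\delta/4}$ and $\Lambda=t+1+\E_x\Delta(t+1)$. Let $\tau$ be the minimum of $t$ and the first time at which arrivals and downloads together number at least $n$. Before $\tau$, the population is $(1+o(1))N$ and $Z\le2n$. Also $\Prob(\tau<t)\le\kappa\Lambda/n$. Write $[F]=\E_x\int_0^\tau F(X(s))\,ds$. By~\eqref{eq:IY} and the inequality $Y\le\sqrt N(1+Y^2/N)$,
\begin{equation}\label{eq:brackets}
[I]\le\kappa\Lambda,\qquad[Y]\le\kappa\sqrt N\Lambda .
\end{equation}

Call a young peer \emph{safe} if $(1-\alpha)(v_r-\max_{j\in C}v_j)<\alpha/d$. Under a myopic policy all young peers are safe. Say that a peer is \emph{disturbed} when the seed contacts it, or when it samples a partial peer or a carrier. Each peer is disturbed at rate at most $\kappa(1+Y+I)/N$.

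A safe peer with $\Gamma\ne\emptyset$ stays safe and keeps the same $\Gamma$ until it is disturbed. Indeed, its other contacts leave $K$ unchanged and preserve safety. A chunk of $C$ is offered at such a contact only if the source is in the club, and then safety gives $v_r<\max_{j\in C}v_j$ after the update, so that $D(v)=K$.

Let $W$ count the young peers that are unsettled or unsafe. There are at most $2R$ unsettled peers, by Lemma~\ref{lem:enc}(a). An unsafe peer has $v_r>\theta$, so it has sampled a carrier in its last $L$ contacts. Young peers sample carriers at total rate at most $dI$, and $L$ contacts take mean time $L$. Therefore
\[
[W]\le2[R]+L(Z(0)+d[I])\le\kappa\Lambda .
\]

A \emph{guard} is a safe young peer with $\Gamma\notin\{\emptyset,C\}$. Give weight $2$ to partial guards and weight $1$ to blank guards, and let $J$ be the total weight. Every safe and settled partial peer is a guard, so $Y\le J+W$. Let $\tau_0$ be the first time with $J>0$, and $\tau_1$ the first later time with $J=0$, both truncated at $\tau$. We split $[0,t+1]$ into three parts.

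\textbf{Before $\tau_0$.} Here $Y\le W$, so the expected number of disturbances of young peers is at most $\kappa(n/N)\Lambda=o(\Lambda)$. A newcomer is safe with $\Gamma=C$, and stays young until it is disturbed. If $X(s)\in\cO$ at a time $s<\tau_0$, the number of arrivals by time $s$ is thus at most $2N^{1-\delta}$ plus the number of these disturbances. The largest deviation of the arrival process from its mean on $[0,t]$ has expectation $O(\sqrt t)$. Hence the expected time spent in $\cO$ before $\tau_0$ is $o(\Lambda)$.

\textbf{After $\tau_1$.} The weight $J$ can fall to zero only through a disturbance of the last guard, and at that moment $Y\le2+W$. So $\Prob(\tau_1<\tau)\le\kappa[1+W+I]/N\le\kappa\Lambda/N$. The expected length of $[\tau_1,t+1]$ is therefore at most $1+\kappa t\Lambda/n=o(\Lambda)$.

\textbf{Between $\tau_0$ and $\tau_1$.} Write $[F]'$ for the expected integral of $F$ over this interval, and let $Z_0$ be the number of regular blank peers. Such a peer becomes a guard when it has an encounter with a partial guard, by Lemmas~\ref{lem:tuned} and~\ref{lem:enc}. A blank guard becomes a partial guard at a plain contact, which it makes at rate at least $1/2\ge Z_0/N$. So $J$ increases at rate at least $cJZ_0/N$. It decreases, by at most $2$, at rate at most $\kappa J(1+Y+I)/N$. The mean drift of $\ln(1+J)$ is thus at least
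\[
cZ_0/N-\kappa(1+Y+I)/N .
\]
Since $J\le4N$, Dynkin's formula and~\eqref{eq:brackets} give $[Z_0]'\le\kappa N\ln N+\kappa\sqrt N\Lambda\le\kappa\sqrt N\Lambda$.

An irregular peer is within $L$ contacts of $\tau_0$, of its arrival, or of a non-plain contact. Young peers make non-plain contacts at total rate at most $2dZ^2/N=o(1)Z$. Also $\E Z(\tau_0)\le Z(0)+\lambda t$. The expected integral of the number of irregular peers is therefore at most $\kappa\Lambda+o(1)[Z]'$. Every young peer is partial, irregular, or counted in $Z_0$, so $[Z]'\le\kappa\sqrt N\Lambda$.

Combining the three parts, the expected time in $[0,t+1]$ spent in $\cO\cap\{Z>A\sqrt{|x|}\}$ is at most $(\kappa/A+o(1))\Lambda$. Lemma~\ref{lem:cover}(a) with $g=(2\kappa/A)(1+R)$ gives the first claim. If $m=2$ there are no guards, so $\tau_0=\tau_1=\tau$ and the expected time in $\cO$ is $o(\Lambda)$. The same lemma with $g=\epsilon(1+R)$ shows that $\cO$ is null.
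\end{IEEEproof}

\begin{theorem}\label{thm:stable}
Let $\gamma=0$ and $\alpha\in(0,1)$. The system is stable in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2$, with $d\ge2$ or $\alpha<1/2$, and any $\lambda$;
\item[(b)] $m\ge3$ and $\lambda<\lambda_*$.
\end{enumerate}
In particular, for $m\ge3$ and $d=1$ it is stable at every arrival rate.
\end{theorem}
\begin{IEEEproof}
Suppose not. In case (a), both $\cO$ and its complement are null, which is impossible.

In case (b), fix $\lambda'\in(\lambda,\lambda_*)$ and a large $A$. Let $\cA$ be the set of states in which, for some $r$, we have $Z\le A\sigma$ and at most $N^{1/4}$ peers are irregular. The states with $Z\le A\sigma$ and more irregular peers form a null set. Indeed, by Lemma~\ref{lem:fluid}(a) with $t_0=1$, the expected time spent in that set during $[0,s_0]$ is at most $\ln^2N+s_0(N^{-2}+N^{-4/5}\E\Delta(s_0))$, so Lemma~\ref{lem:cover}(a) applies with $g=\epsilon(1+R)$. Propositions~\ref{prop:club} and~\ref{prop:tight} now give $\avg{1_{\cA^c}}\le\kappa/A$, with $\kappa$ independent of $A$.

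Let $g$ be the departure rate plus $3\lambda'1_{\cA^c}$. We claim that for each $x\in\cA$ with $N$ large there is a window length $s_0=O(\sqrt N)$ with $\E_x\int_0^{s_0}g\ge\lambda's_0$.

If $y(0)=0$, the solution of~\eqref{eq:z} has $e(t)=e(0)+t$. By continuity there is $y_0>0$ such that $|z(0)|\le A$ and $y(0)<y_0$ imply $|z(t)|>A+1$ on $[A+2,2A+4]$. For such states take $t_0=2A+4$. By Lemma~\ref{lem:fluid}(b), w.h.p.\ either $N^{4/5}$ peers depart or the second half of the window is spent outside $\cA$, and the claim follows. If $y(0)\ge y_0$, the claim follows from Lemmas~\ref{lem:growth} and~\ref{lem:depart} with a large fixed $t_0$.

Lemma~\ref{lem:cover}(a) with $f=\lambda'1_\cA$ now yields
\[
\lambda'(1-\kappa/A)\le\avg g\le\lambda+3\lambda'\kappa/A ,
\]
which is false for large $A$.
\end{IEEEproof}

\section{Instability with Many Samples}\label{sec:unstable}

We now bound the number of departures that the carriers can cause. The weight $w(G)$ below bounds the total future lifetime of a carrier of type $G$ and its descendants, in units of $\sigma/\lambda$.

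\begin{proposition}\label{prop:trans}
Let $m\ge3$, $d\ge2$ and $\gamma=0$, and let $\Omega$ be attracting. Let $w$ be positive on types and nondecreasing under inclusion, with $w(\emptyset)=0$. Suppose that for all $z\in\Omega$ and all types $G$,
\begin{align}
\sum_{G'}z_{G'}\Big(w(G\circ G')-w(G)+\frac{w(G'\circ G)}d\Big)&<-1,\label{eq:w1}\\
U\Big(1+\frac1d\sum_{G'}z_{G'}w(G')\Big)&<\lambda.\label{eq:w2}
\end{align}
Then the chain is transient.
\end{proposition}
\begin{IEEEproof}
Choose $\epsilon,\eta\in(0,1)$ such that $y>0$ and both inequalities hold with slack $\eta$ on $\Omega'$, the closed $3\epsilon$-neighborhood of $\Omega$ in the orthant (in the $\ell^1$ norm). Choose $t_0$ such that solutions of~\eqref{eq:z} started in $\Omega'$ are within $\epsilon$ of $\Omega$ at all times $t\ge t_0$.

\textbf{Initial state.} Let $z^0$ be the value at time $t_0$ of one such solution. Start with a large number $N_0$ of peers, none of them a carrier, such that all young peers are regular and $1\le n_G=z^0_G\sigma+O(1)$ for all $G$. Such a state is reachable. Let $N_0$ peers arrive, and let the seed give them their profiles while their estimates are zero. Let each partial peer of type $G$ make one $G$-contact, which is possible because a peer of type $C\setminus G$ has profile $G$. Then let each young peer make $L$ plain contacts. None of these contacts causes a download.

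From now on $N$ and $\sigma$ denote current values, and $\nu=N_0+s$ at time $s$. Let $\tau$ be the first time at which one of the following fails:
\begin{enumerate}
\item[(i)] $\eta\nu/4\le N\le(2+2\lambda)\nu$;
\item[(ii)] $(n_G/\sigma)_G\in\Omega'$, and at most $3N^{1/4}$ peers are irregular;
\item[(iii)] $I\le4N^{1/4}$.
\end{enumerate}
We show that $\Prob(\tau<\infty)\to0$ as $N_0\to\infty$. By (i), this proves transience.

\textbf{Mean drift.} For a carrier $p$, let $k_p\in\{0,\dots,L\}$ be the number of further plain contacts that it needs to become regular. For a large constant $\beta$, put
\[
V=\sum_{\text{carriers }p}\Big(\frac\sigma\lambda w(\Gamma_p)+\beta k_p\Big).
\]
We bound the mean drift of $V$ before $\tau$, writing $z_G=n_G/\sigma$ and using $\sigma^2/(\lambda N)=1/d$. Each new carrier is charged to its source.

Consider a regular carrier of type $G$. It has encounters with type $G'$ at rate $(1+o(1))d\sigma z_{G'}/N$. It is the source in encounters of regular peers of type $G'$ at rate at most $\sigma z_{G'}/N$. By Lemma~\ref{lem:enc}, these events contribute at most the left side of~\eqref{eq:w1} plus $o(1)$. Contacts involving two young samples, and uploads to irregular peers, occur at rate $O(N^{-3/4})$ and contribute $o(1)$. Club members that download $r$ leave at once.

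An irregular carrier makes plain contacts at rate at least $1/2$. Each lowers its term by at least $\beta$, because $\Gamma_p$ cannot grow at a plain contact. Its other contacts, and its uploads to young peers, occur at rate $O(N^{-1/2})$. They contribute at most $\kappa+o(1)$, with $\kappa$ independent of $\beta$. We fix $\beta$ so that the total is below $-2$.

The seed cannot increase the term of a carrier. By~\eqref{eq:w2}, the carriers that it creates contribute at most $\lambda-U-\eta+o(1)$. Finally, arrivals raise $\sigma$, which contributes $o(1)$ per carrier. Altogether, the mean drift of $V$ is at most
\begin{equation}\label{eq:drift}
\lambda-U-I-\eta/2 .
\end{equation}
This calculation counted only a decrease of $\beta$ at a plain contact of an irregular carrier. Let $\tilde V$ be the process started from $V(0)=0$ that accumulates the increments of $V$, with those decreases counted as exactly $\beta$. Then $\tilde V$ has increments at least those of $V$, and its mean drift also obeys~\eqref{eq:drift}. Its jumps are $O(1)$, at total rate $O(1+I)$, except for jumps of size $O(\sqrt N)$ at total rate $O((1+I)/\sqrt N)$. So its variance rate is $O(\sqrt N(1+I))$.

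\textbf{Condition (i).} Let $N_r$ count the peers that lack $r$. Each carrier is the source of contacts at total rate $1$, so $N_r$ has mean drift at least $\lambda-U-I$. Hence $N_r-\tilde V$ has mean drift at least $\eta/2$. Its martingale part $M$, stopped at $\tau$, has variance rate $O(\nu^{3/4})$. Doob's inequality for $\int dM/\nu$, followed by integration by parts, shows that $|M|\le\eta\nu/8$ at all times, except with probability $O(\int_0^\infty\nu^{-5/4}ds)=O(N_0^{-1/4})$. On this event,
\[
N\ge N_r-\tilde V\ge N_0+\eta s/2-\eta\nu/8>\eta\nu/4 .
\]
The upper bound in (i) holds w.h.p.\ at all times, by the law of large numbers for the arrivals.

\textbf{Condition (iii).} Let $\Phi=\exp(\rho V/\sqrt\nu)$ for a small fixed $\rho>0$. By the bounds on $\tilde V$, its mean drift is at most
\[
\Phi\,\frac\rho{\sqrt\nu}\big(\lambda-I+\kappa\rho(1+I)\big).
\]
This is negative unless $I$ is bounded, and in that case $\Phi$ is bounded. So the drift is at most a constant $\kappa$, and $\Phi/\nu^2+\kappa/\nu$ is a supermartingale up to $\tau$. Thus $\Phi\le\nu^2$ up to $\tau$, except with probability $O(1/N_0)$. On this event there are $O(\ln\nu)$ regular carriers. The bound on irregular peers in (ii) then shows that (iii) does not fail at $\tau$.

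\textbf{Condition (ii).} Put $s^{0}=0$ and $s^{k+1}=s^k+t_0\sigma(s^k)/\lambda$. At each $s^k<\tau$, apply Lemma~\ref{lem:fluid}(b) with horizon $3t_0$. Before $\tau$, the departure rate is at most $U+2I=O(N^{1/4})$. So the probability that the time $\zeta$ of that lemma falls within the horizon and no later than $\tau$ is at most $N(s^k)^{-2}$. By the choice of $t_0$, condition (ii) therefore fails at a time $\tau\in[s^{k+1},s^{k+2}]$ with probability at most $2\,\E[N(s^k)^{-2};\,s^k<\tau]$. By the choice of $z^0$, the case $k=0$ also covers $[0,s^1]$. By (i), these bounds sum to $O(\sum_k(N_0+k)^{-2})=O(1/N_0)$.
\end{IEEEproof}

\begin{theorem}\label{thm:unstable}
Let $\gamma=0$ and $\alpha\in(0,1)$. The chain is transient in each of the following cases:
\begin{enumerate}
\item[(a)] $m\ge3$, $d>d_0=12(1+\ln m)^2$ and $\lambda>Ud/(d-d_0)$;
\item[(b)] $m=3$, $d\ge3$ and $\lambda>\lambda_c(d)$;
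\item[(c)] $m=2$, $d=1$, $\alpha\ge1/2$ and $\lambda>U/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Take the first attracting set of Lemma~\ref{lem:attract}, and let
\[
w(G)=b\sum_{k=1}^{|G|}\frac1k,\qquad b=\frac1{0.29\,(1-d_0/d)} .
\]
We have $w(G)-w(G\setminus G')\ge b|G\cap G'|/|G|$, and so
\[
\sum_{G'}z_{G'}\big(w(G\circ G')-w(G)\big)\le-\frac b{|G|}\sum_{j\in G}f_j\le-0.29\,b .
\]
Moreover $|z|\max_G w(G)/d\le b\ell^2/(0.29\,d)<0.29\,b\,d_0/d=d_0/(d-d_0)$. These two bounds give~\eqref{eq:w1} and~\eqref{eq:w2}.

(b) Take the attracting point of Lemma~\ref{lem:attract}. Give the partial types and the blank type the weights
\[
w_1=\frac{\sqrt2\,d}{d-2}\quad\text{and}\quad w_0=\frac{3\sqrt2\,d^2}{(2d-1)(d-2)}\ge w_1 .
\]
The left side of~\eqref{eq:w1} is $z^*w_1(2/d-1)=-1$ for a partial type, and $z^*(w_0(1/d-2)+2w_1(1+1/d))=-1$ for the blank type. The left side of~\eqref{eq:w2} is $U(1+z^*(w_0+2w_1)/d)=\lambda_c(d)$. Multiplying both weights by a factor slightly above $1$ makes both inequalities hold.

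(c) A source holds at most one chunk, and under a myopic policy that chunk becomes the mode. So only the seed uploads, and each departure uses two seed contacts. The population grows at rate at least $\lambda-U/2$.
\end{IEEEproof}

\section{Mode-Suppression with a Margin}\label{sec:margin}

The instability arises because a single sample breaks a tie among the club's chunks. With a margin $\gamma>\alpha/d$, two young samples in quick succession are needed, and this is much rarer.

\begin{theorem}\label{thm:margin}
If $\gamma$ satisfies~\eqref{eq:margin}, the system is stable for all $m\ge2$ and all $\lambda,U>0$.
\end{theorem}
\begin{IEEEproof}
A regular peer has $D(v)=C$. After an encounter, its values $v_j$, $j\in C$, differ by at most $\theta+\alpha/d<\gamma$, and $r$ is not suppressed by Lemma~\ref{lem:tuned}. So $D(v)=C$ still holds, and plain contacts preserve this. A regular peer therefore downloads no chunk of $C$ until some $L+1$ consecutive contacts contain two young samples. While the fraction of young peers is at most $p$, this happens within time $t$ with probability at most $\kappa tp^2$. A newcomer whose first $L$ contacts are plain, and which the seed does not contact meanwhile, becomes regular without downloading, because $\gamma<\alpha$.

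Suppose that the chain is not positive recurrent. By Proposition~\ref{prop:club}, we reach a contradiction if we show that $\cO$ is null. Start from $x\in\cO$.

\textbf{Case $Z\ge N^{0.6}$.} Take $t=N^{1+\delta/2}/Z\le N^{1/2}$ and $n=ZN^{-0.05}$. Until there have been $n$ downloads or $n$ arrivals, the number of young peers is $(1+o(1))Z$. The coin argument in the proof of Lemma~\ref{lem:seed}, now with bias $1/2$, shows that w.h.p.\ at least $cZ$ of them are regular, except for a total time $o(t)$.

So w.h.p.\ either $\Delta(t)\ge n$, or the seed makes at least $ctZ/N=cN^{\delta/2}$ contacts with regular peers by time $t/2$. These peers are w.h.p.\ distinct, and each is a carrier afterwards. The expected number of them that download a chunk of $C$ before time $t$, and before $n$ downloads or arrivals, is $O(N^{\delta/2}\,tZ^2/N^2)=O(1)$. Hence w.h.p.\ either $\Delta(t)\ge n$, or $I\ge cN^{\delta/2}$ throughout $[t/2,t]$. The latter states form a null set by~\eqref{eq:IY}, and Lemma~\ref{lem:cover}(b) applies.

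\textbf{Case $Z<N^{0.6}$.} Take $t=N^{0.65}$ and $n=N^{0.7}$. Stop at the first time at which there have been $n$ downloads or $2\lambda t$ arrivals. Until then the fraction of young peers is $O(t/N)$, and $t(t/N)^2\to0$. So each newcomer stops being young before this time and before $t$ with probability $o(1)$. Thus w.h.p.\ either $\Delta(t)\ge n$, or there are at least $\lambda t/4$ young peers throughout $[t/2,t]$. Such states lie outside $\cO$ or fall under the first case. Lemma~\ref{lem:cover}(b) applies again, and $\cO$ is null.
\end{IEEEproof}

\section{Conclusion}

We proved that EWMA mode-suppression with one sample per contact is stable at all arrival rates, apart from the two-chunk case with $\alpha\ge1/2$. The proof does not rely on the estimate being close to the true frequencies. It relies on the fact that each observation that can release a waiting peer can also pass it the rare chunk. For three or more chunks, adding many observations that carry no download opportunity breaks this balance, and the stability threshold tends to the seed rate. A margin satisfying~\eqref{eq:margin} removes the effect.

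Several questions remain. We have not determined the exact threshold for $m\ge4$ and $d\ge2$, or the behavior at $\lambda=\lambda_c(d)$ for $m=3$. Our proofs also give no bound on the mean sojourn time, and it would be useful to know for which parameters it stays bounded as $\lambda$ grows.

\begin{thebibliography}{10}
\bibitem{cohen} B.~Cohen, ``Incentives build robustness in BitTorrent,'' in \emph{Workshop on Economics of Peer-to-Peer Systems}, 2003.
\bibitem{hajek} B.~Hajek and J.~Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol.~1, no.~2, 2011. arXiv:1002.3493.
\bibitem{rps} V.~Reddyvari, P.~Parag, and S.~Shakkottai, ``Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
\bibitem{mv} L.~Massouli\'e and M.~Vojnovi\'c, ``Coupon replication systems,'' \emph{IEEE/ACM Trans. Networking}, vol.~16, no.~3, 2008.
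\bibitem{zhu} J.~Zhu and B.~Hajek, ``Stability of a peer-to-peer communication system,'' \emph{IEEE Trans. Information Theory}, vol.~58, no.~7, pp.~4693--4713, 2012.
\bibitem{nre} I.~Norros, H.~Reittu, and T.~Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, vol.~67, pp.~183--206, 2011.
\bibitem{oan} B.~O\u{g}uz, V.~Anantharam, and I.~Norros, ``Stable distributed P2P protocols based on random peer sampling,'' \emph{IEEE/ACM Trans. Networking}, vol.~23, no.~5, 2015.
\bibitem{bw} O.~Bilgen and A.~B. Wagner, ``A new stable peer-to-peer protocol with non-persistent peers,'' arXiv:1708.09087, 2017.
\bibitem{kms} N.~Khan, M.~Moharrami, and V.~Subramanian, ``Rarest-first with probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.
\bibitem{kurtz} T.~G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Applied Probability}, vol.~7, no.~1, pp.~49--58, 1970.
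\end{thebibliography}

\end{document}
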